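# SHRINKING PROJECTION METHODS WITH VANISHING RELAXATION AND THEIR CRITICAL EXPONENTS IN $L^p$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove strong convergence of the shrinking projection method of Ibaraki and Kimura in smooth, uniformly convex Banach spaces under divergent series conditions, which allow the relaxation parameters $\lambda_n$ to tend to zero. For finitely many generalized nonexpansive mappings that are $\theta$-Hölder on bounded sets, with weights of bounded variation having positive limits, we find in every $L^p(0,1)$, $1<p<\infty$, the smallest $\nu$ such that $\sum\lambda_n^\nu=\infty$ guarantees convergence. If $p\le2$ and $2/p-1<\theta\le1$, this condition is also necessary for convergence for all data.

**KEYWORDS:** Shrinking projection method; Generalized nonexpansive mapping; Hölder continuity; Divergent series; Common fixed point.

## 1. Introduction

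Let $E$ be a smooth and uniformly convex real Banach space, and let $I$ be $\{1,\dots,r\}$ or $\mathbb N$. With the notation of Section 2, we consider the following setting.

**(H)** $C\subset E$ is closed and $JC$ is closed and convex. The mappings $T_i:C\to C$ $(i\in I)$ are generalized nonexpansive, and $F=\bigcap_iF(T_i)\ne\emptyset$. If $z_n\to z$ in $C$ and $T_iz_n\to z$ for all $i$, then $z\in F$.

Given $x\in E$, $x_1\in C$ and $C_1=C$, the shrinking projection method is
$$
\begin{cases}
y_n=(1-\lambda_n)x_n+\lambda_n\sum_{i\in I}\delta_n^{(i)}T_ix_n,\\
C_{n+1}=\{z\in C_n:V(y_n,z)\le V(x_n,z)\},\\
x_{n+1}=R_{C_{n+1}}x,
\end{cases}\tag{1.1}
$$
where $\lambda_n,\delta_n^{(i)}\in[0,1]$ and $\sum_i\delta_n^{(i)}=1$. It originates with Takahashi, Takeuchi and Kubota [16]. Building on [8, 14], Ibaraki and Kimura proved the following result; their coefficient $\gamma_n$ is $1-\lambda_n$.

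**Theorem 1.1** (Ibaraki–Kimura [5, Theorem 4.1]). *Assume* (H) *with $I$ finite, and let the norm of $E$ be Fréchet differentiable. If $\limsup_n\lambda_n>0$ and $\liminf_n\delta_n^{(i)}>0$ for all $i$, then $x_n\to R_Fx$.*

Related work treats countable families [9, 13], inertial terms [3] and nonsummable errors [6, 17]. To our knowledge, these results do not cover $\lambda_n\to0$; the recent theorem of Uba [17], for instance, assumes $\inf_n\lambda_n>0$. For Mann's iteration, in contrast, a divergent series condition goes back to Reich [15]. The closest result for (1.1) that we know is the Hilbert space estimate $\sum\|x_n-y_n\|^2<\infty$, which Chancelier [2, Theorem 22] adapted from Bauschke and Combettes [1]. It leads to the condition $\sum\lambda_n^2=\infty$.

In this paper we show that the right exponent depends jointly on the convexity of $E$, the convexity of $E^*$ and the regularity of the mappings. We first prove a summability theorem for retractions onto successively cut sets. From it and the argument of [1, 2] we obtain Theorem 4.1, which contains Theorem 1.1. In $L^p(0,1)$, for finitely many mappings that are $\theta$-Hölder on bounded sets and for weights of bounded variation with positive limits, it requires only $\sum\lambda_n^{\nu(p,\theta)}=\infty$, where
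$$
\nu(p,\theta)=
\begin{cases}
\min\Big\{2,\ \dfrac{2p}{p\theta+2p-2}\Big\}&(1<p\le2),\\[2mm]
\min\Big\{p,\ \dfrac{2p(p-1)}{p+2\theta}\Big\}&(2\le p<\infty).
\end{cases}\tag{1.2}
$$
Finally, we prove that this exponent is the best possible for all $p\in(1,\infty)$ and $\theta\in[0,1]$.

## 2. Preliminaries

All spaces have dimension at least two; problems on the line may be regarded as problems in the plane. We write $a\lesssim b$ if $a\le Kb$ with $K$ independent of the running indices, and $a\asymp b$ if $a\lesssim b\lesssim a$.

Let $E$ be smooth and uniformly convex. The normalized duality mapping $J:E\to E^*$ is bijective and norm-to-weak continuous. The function $V(y,z)=\|y\|^2-2\langle y,Jz\rangle+\|z\|^2$ is convex in $y$, is at least $(\|y\|-\|z\|)^2$, and satisfies
$$V(y,z)=V(y,w)+V(w,z)+2\langle y-w,Jw-Jz\rangle .$$
In particular,
$$
V(y,z)\le V(w,z)\iff 2\langle y-w,Jz-Jw\rangle\ge V(y,w).\tag{2.1}
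$$
A mapping $T:C\to C$ is *generalized nonexpansive* if its fixed point set $F(T)$ is nonempty and $V(Ty,z)\le V(y,z)$ for $y\in C$, $z\in F(T)$.

**Lemma 2.1** (Ibaraki–Takahashi [7], Kohsaka–Takahashi [10]). *If $JD$ is nonempty, closed and convex, there is a unique sunny generalized nonexpansive retraction $R_D$ of $E$ onto $D$. The point $z=R_Dx$ is the unique minimizer of $V(x,\cdot)$ on $D$. It is characterized in $D$ by $\langle z-x,Jy-Jz\rangle\ge0$ for all $y\in D$, and it satisfies $V(x,z)+V(z,y)\le V(x,y)$ for $y\in D$.*

Let $\delta_X$ be the modulus of convexity of a Banach space $X$. We call $X$ *$q$-uniformly convex* $(q\ge2)$ if $\varepsilon^q\lesssim\delta_X(\varepsilon)$. The space $L^p$ is $\max\{2,p\}$-uniformly convex, and for $p\ge2$ it satisfies $V(y,z)\le(p-1)\|y-z\|^2$; see [18]. By a theorem of Figiel [4], there is an absolute constant $K$ with
$$
\delta_X(\varepsilon)/\varepsilon^2\le K\delta_X(\eta)/\eta^2\qquad(0<\varepsilon\le\eta\le2).\tag{2.2}
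$$
Put $\Gamma(u,v)=\frac12\|u\|^2+\frac12\|v\|^2-\|\frac{u+v}2\|^2$ in any Banach space, and $\Delta(u,v)=\Gamma(Ju,Jv)$ for $u,v\in E$.

**Lemma 2.2.** *For $u,v$ in the ball of $E$ with center $0$ and radius $\rho$,*
$$\delta_E\big(\|u-v\|/(2\rho)\big)\lesssim V(u,v).$$
*If $E$ is $q$-uniformly convex and $E^*$ is $q_*$-uniformly convex, then also $\|u-v\|^q\lesssim\Delta(u,v)$ and $\|Ju-Jv\|^{q_*}\lesssim\Delta(u,v)$.*

*Proof.* In any Banach space $X$, let $\rho\ge a=\|u\|\ge b=\|v\|$ and $d=\|u-v\|>0$. If $a-b\ge d/2$, then $\Gamma(u,v)\ge(a-b)^2/4\ge d^2/16$. Otherwise $\|(b/a)u-v\|>d/2$, so that
$$\|u+v\|/2\le(a+b)/2-b\,\delta_X(d/(2b))$$
and $\Gamma(u,v)\ge b^2\delta_X(d/(2b))$. In both cases (2.2) gives $\delta_X(d/(2\rho))\lesssim\Gamma(u,v)$.

The subgradient inequality for $\|\cdot\|^2$ at $v$ gives $V(u,v)\ge2\Gamma(u,v)$, and the first assertion follows. Taking $X=E^*$ gives the last one. For $w=J^{-1}((Ju+Jv)/2)$ we have $V(w,u)+V(w,v)=2\Delta(u,v)$, which gives the remaining one. □

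A metric space is *doubling* if every ball can be covered by a fixed number of balls of half its radius.

**Theorem 2.3** (Lee–Naor [11, Theorem 1.6]). *A Lipschitz mapping from a doubling subset of a metric space into a Banach space has a Lipschitz extension to the whole metric space.*

## 3. Summability theorem for sunny generalized nonexpansive retractions

In this section we estimate the depths of successive cuts whose normals vary in a Hölder manner. Two Hölder exponents are added, as in Young's estimate for Riemann–Stieltjes sums [19]. Here, however, their sum is at most one, and we rely on the minimizing property of the retractions.

**Theorem 3.1.** *Let $E$ be $q$-uniformly convex and $E^*$ be $q_*$-uniformly convex. Let $0<\theta\le1$ and $\kappa=\theta/q+1/q_*$. Suppose that $JC_1$ is closed and convex, that*
$$x_n=R_{C_n}x,\qquad C_{n+1}=\{z\in C_n:\langle b_n,Jz-Jx_n\rangle\ge t_n\}$$
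*with $b_n\in E$ and $t_n>0$, and that $\bigcap_nC_n\ne\emptyset$. Suppose also that*
$$
\|b_n-b_k\|\le L\|x_n-x_k\|^\theta+\sum_{j=n}^{k-1}\varepsilon_j\qquad(n<k),\tag{3.1}
$$
*where $\varepsilon_j\ge0$ and $\sum\varepsilon_j<\infty$. Then $\sum t_n^{1/\kappa}<\infty$.*

*Proof.* Put $\alpha=1/q_*$ and $\beta=\theta/q$, so that $\alpha\le1/2$ and $\kappa=\alpha+\beta\le1$. Let
$$\varphi(\xi)=\|x\|^2-2\langle x,\xi\rangle+\|\xi\|^2,\quad \xi_n=Jx_n,\quad s_n=\varphi(\xi_n),\quad\omega_n=s_{n+1}-s_n.$$
The point $\xi_n$ minimizes the strictly convex function $\varphi$ on $JC_n$, and $\xi_n\notin JC_{n+1}$. Hence $\omega_n>0$. Since $\bigcap C_n\neq\emptyset$, we have $\sum\omega_n<\infty$, and $\{x_n\}$ and $\{b_n\}$ are bounded.

Fix $m$; no constant below depends on it. For $n\le m$ put
$$W_n=s_{m+1}-s_n,\quad D_n=\Delta(x_n,x_{m+1}),\quad v_n=\frac{\xi_{m+1}-\xi_n}{W_n},\quad\sigma_n=\langle b_m,v_n\rangle .$$
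Then $t_m\le\omega_m\sigma_m$. The midpoint of $\xi_n$ and $\xi_{m+1}$ lies in $JC_n$, so $0<D_n\le W_n/2$. Let $\Phi(w)$ be the sum of the $\varepsilon_j$ with $j<m$ and $W_{j+1}\le w$. Lemma 2.2 and (3.1) give
$$
\|v_n\|\lesssim D_n^\alpha/W_n\le W_n^{\alpha-1},\qquad
\|b_j-b_m\|\lesssim(D_j+\omega_m)^\beta+\Phi(W_{j+1})\quad(j<m).\tag{3.2}
$$

*Step 1: comparison of two indices.* Let $n<k\le m$ and $R=\max_{n\le j\le k}D_j$. We show that
$$
\sigma_k-\tau\sigma_n\lesssim\big((R+\omega_m)^\beta+\Phi(W_{n+1})\big)\big(\|v_n\|+\|v_k\|\big)\tag{3.3}
$$
holds with $\tau=1$, and also with $\tau=W_n/(W_n+D_n)$ if $W_n\ge2W_k$.

Put $\eta=\tau W_k/W_n$ and $\zeta=(1-\eta)\xi_{m+1}+\eta\xi_n\in JC_n$. If $\tau=1$, strict convexity gives $\varphi(\zeta)<s_k$. In the second case $\eta\le1/2$. Writing $\zeta$ as a convex combination of $\xi_{m+1}$ and $(\xi_n+\xi_{m+1})/2$, we again get
$$\varphi(\zeta)\le s_{m+1}-\eta W_n-2\eta D_n<s_k .$$
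Thus $\zeta\notin JC_k$. For some $j\in[n,k)$, therefore, $\zeta$ violates the $j$-th cut, which $\xi_k$ satisfies. As $\zeta-\xi_k=W_k(v_k-\tau v_n)$, this gives $\langle b_j,v_k-\tau v_n\rangle<0$. Hence $\sigma_k-\tau\sigma_n\le\langle b_m-b_j,v_k-\tau v_n\rangle$, and (3.3) follows from (3.2).

*Step 2: intervals without long steps.* Let $l\le k\le m$, and suppose that $W_j\le2W_{j+1}$ for $l\le j<k$. Put
$$w=W_k,\qquad\Lambda=w^{\kappa-1},\qquad H=\int_{W_k}^{2W_l}\Phi(8t)\,t^{\alpha-2}\,dt .$$
We show that
$$\sigma_k-\sigma_l^+\lesssim\Lambda+H.\tag{3.4}$$

Let $S_i=\{j\in[l,k]:2^iw\le W_j<2^{i+1}w\}$, and define $N$ by $l\in S_N$. By assumption, $S_0,\dots,S_N$ are nonempty. Choose $n_i\in S_i$ maximizing $D_j$, and put
$$a_i=\sigma_{n_i},\qquad\rho_i=D_{n_i}/(2^iw)\le1,\qquad h_i=\Phi(2^{i+3}w)(2^iw)^{\alpha-1},$$
with $\rho_i=0$ for $i>N$. Then $\sum_{i\le N}h_i\lesssim H$.

Consider (3.3) for a pair whose larger index is in $S_i$ and whose smaller index is in $S_i\cup S_{i+1}\cup S_{i+2}$. For such a pair, $R\le2^{i+2}w(\rho_i+\rho_{i+1}+\rho_{i+2})$. Moreover,
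$$(R+\omega_m)^\beta R^\alpha\le(R+w)^\kappa\le\Lambda(R+w).$$
So there is a constant $K$ such that the left side of (3.3) for this pair is at most
$$e_i=K\Lambda(2^{-i}+\rho_i+\rho_{i+1}+\rho_{i+2})+Kh_i\lesssim\Lambda+H .$$

Let $M$ be the least $i\le N$ with $a_i<12K\Lambda$, and let $M=N$ if there is none. Since $a_N\le\sigma_l+e_N$, in either case $a_M-\sigma_l^+\lesssim\Lambda+H$. If $M=0$, then (3.4) follows from $\sigma_k\le a_0+e_0$.

Let $M\ge1$. For the pair $(n_{i+2},n_i)$ the second value of $\tau$ is allowed, and it is at most $1-\rho_{i+2}/4$. Therefore
$$a_i\le a_{i+2}-3K\Lambda\rho_{i+2}+e_i\qquad(0\le i\le M-3).$$
If $M\ge2$, we also have $a_{M-2}\le a_M+e_{M-2}$. Add these inequalities. Each $\rho_j$ occurs in at most three of the $e_i$, so the terms with $2\le j\le M-1$ are cancelled. We obtain
$$a_0+a_1-a_{M-1}-a_M\lesssim\Lambda+H,$$
which is trivially true for $M=1$ as well. Since $\sigma_k\le\min\{a_0,a_1\}+e_0$ and $a_{M-1}\le a_M+e_{M-1}$, (3.4) follows.

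*Step 3: long steps.* Call $j<m$ *long* if $\omega_j>W_{j+1}$. Then $2W_{j+1}<W_j<2\omega_j$, and (3.3) gives
$$\sigma_{j+1}-\sigma_j\lesssim\big(\omega_j^\beta+\Phi(W_{j+1})\big)W_{j+1}^{\alpha-1}.$$
Split $\{1,\dots,m\}$ after each long index and apply Step 2 to each piece. The ranges of integration in the quantities $H$ are disjoint. For long $j$, the term $\Phi(W_{j+1})W_{j+1}^{\alpha-1}$ is bounded by a multiple of the $H$ of the piece starting at $j+1$. The $\Lambda$ of the piece ending at $j$ is $W_j^{\kappa-1}\lesssim\omega_j^\beta W_{j+1}^{\alpha-1}$. Finally, $\sigma_1^+\lesssim W_1^{\alpha-1}$ and
$$\int_0^\infty\Phi(8t)t^{\alpha-2}dt\lesssim\sum_{j<m}\varepsilon_jW_{j+1}^{\alpha-1}.$$
Adding these estimates and writing $W_{n,m}$ for $W_n$, we get
$$
t_m\lesssim\omega_mW_{1,m}^{\alpha-1}+\sum_{j<m}\varepsilon_j\omega_mW_{j+1,m}^{\alpha-1}+\omega_m^\kappa+\sum_jP_{mj}\omega_j^\kappa.\tag{3.5}
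$$
Here $P_{mj}=\omega_m\omega_j^{-\alpha}W_{j+1,m}^{\alpha-1}$ if $j<m$ and $W_{j+1,m}<\omega_j$, and $P_{mj}=0$ otherwise.

*Step 4: summation over $m$.* Comparison with an integral gives
$$\sum_{m\ge n,\ W_{n,m}\le w}\omega_mW_{n,m}^{\alpha-1}\le w^\alpha/\alpha .$$
Thus the first two terms of (3.5) are summable in $m$, and $\sum_mP_{mj}\le1/\alpha$. For fixed $m$, the numbers $W_{j+1,m}$ with $j$ long are at least $\omega_m$, and they at least double from one long index to the preceding one. Since $P_{mj}\le\omega_m/W_{j+1,m}$, we have $\sum_jP_{mj}\le2$. By Hölder's inequality,
$$\sum_m\Big(\sum_jP_{mj}\omega_j^\kappa\Big)^{1/\kappa}\lesssim\sum_{m,j}P_{mj}\omega_j<\infty .$$
Hence all four terms of (3.5) belong to $\ell^{1/\kappa}$. □

## 4. Strong convergence theorem for generalized nonexpansive mappings

We now return to (1.1). For $k\in I$, put $d_{n,k}=\min_{i\le k}\delta_n^{(i)}$. Case (A) below adapts the square summability argument of [1, 2], and case (B) rests on Theorem 3.1.

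**Theorem 4.1.** *Let $E$ be smooth and uniformly convex, assume* (H), *and suppose that one of the following holds.*

(A) *$\sum_n\delta_E(\varepsilon\lambda_nd_{n,k})=\infty$ for all $k\in I$ and $\varepsilon\in(0,1]$.*

(B) *$E$ is $q$-uniformly convex and $E^*$ is $q_*$-uniformly convex. For some $\theta\in(0,1]$, the mappings $T_i$ are $\theta$-Hölder on each bounded subset of $C$, uniformly in $i$. Moreover, $\sum_n\sum_i|\delta_{n+1}^{(i)}-\delta_n^{(i)}|<\infty$ and, with $\kappa=\theta/q+1/q_*$,*
$$\sum_n\big(\lambda_n^{q-1}d_{n,k}^{\,q}\big)^{1/\kappa}=\infty\qquad(k\in I).$$

*Then* (1.1) *is well defined and $\{x_n\}$ converges strongly to $R_Fx$.*

*Proof.* A point $z\in C$ lies in $F$ if and only if $V(T_iy,z)\le V(y,z)$ for all $y\in C$ and $i\in I$; for sufficiency, take $y=z$. By (2.1), $JF$ is closed and convex, so $R_F$ exists.

Let $u=R_Fx$. Since $V(T_iy,u)\le V(y,u)$, the mappings are uniformly bounded on bounded sets, and the series in (1.1) converges. Convexity of $V(\cdot,z)$ gives $F\subset C_n$, and $JC_n$ is closed and convex by (2.1). Thus the scheme is well defined.

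For $n\ge2$, the numbers $s_n=V(x,x_n)$ are nondecreasing and at most $V(x,u)$. So all $x_n$, $y_n$ and $T_ix_n$ have norm at most some $\rho$. By Lemma 2.1, $V(x_n,x_m)\le s_m-s_n$ for $2\le n<m$. By Lemma 2.2, $\{x_n\}$ converges to some $x_0\in C$, and $V(x,x_0)\le V(x,u)$. It remains to prove that $x_0\in F$.

Suppose that $x_0\notin F$. Then there are $k\in I$ and $c>0$ with $\max_{i\le k}\|T_ix_n-x_n\|\ge c$ for all large $n$, since otherwise a diagonal subsequence would contradict (H). Put $b_n=\sum_i\delta_n^{(i)}(T_ix_n-x_n)$, so that $y_n=x_n+\lambda_nb_n$. By (2.1),
$$2\langle b_n,Ju-Jx_n\rangle\ge\sum_i\delta_n^{(i)}V(T_ix_n,x_n).$$
Lemma 2.2 now gives
$$d_{n,k}\lesssim\|b_n\|\quad\text{for all large }n.\tag{4.1}$$

Assume (A). For $n\ge2$ we have $V(y_n,x_{n+1})\le V(x_n,x_{n+1})\le s_{n+1}-s_n$. One of $x_n$ and $y_n$ is at distance at least $\lambda_n\|b_n\|/2$ from $x_{n+1}$. Hence $\sum\delta_E(\lambda_n\|b_n\|/(4\rho))<\infty$, which is incompatible with (4.1) and (A).

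Assume (B). An index $n\ge2$ with $y_n=x_n$ changes neither the set nor the iterate. For the other $n\ge2$, (2.1) shows that the cut has the form in Theorem 3.1, with
$$t_n=\frac{V(y_n,x_n)}{2\lambda_n}\gtrsim\lambda_n^{q-1}\|b_n\|^q .$$
Condition (3.1) holds with $\varepsilon_n=2\rho\sum_i|\delta_{n+1}^{(i)}-\delta_n^{(i)}|$. It persists, with the $\varepsilon_n$ grouped, when the idle indices are deleted. If infinitely many indices remain, Theorem 3.1 gives
$$\sum_n\big(\lambda_n^{q-1}\|b_n\|^q\big)^{1/\kappa}<\infty;$$
otherwise this is trivial. This is incompatible with (4.1) and (B). □

Let us compare the assumptions with earlier ones. Under those of Theorem 1.1 we have $\limsup_n\lambda_nd_{n,r}>0$, so (A) holds, and Fréchet differentiability is not needed.

For one mapping in a Hilbert space, the series condition in (B) is $\sum\lambda_n^{2/(1+\theta)}=\infty$. The same exponent occurs in the complexity of gradient methods for Hölder gradients [12]. For a nonexpansive mapping, the assumption $\inf_n\lambda_n>0$ of [16] is thus replaced by $\sum\lambda_n=\infty$.

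## 5. Optimality of the assumptions for the coefficients

Let $E=L^p(0,1)$ and $p'=p/(p-1)$. Fix a finite set $I$ and weights such that
$$\sum_n|\delta_{n+1}^{(i)}-\delta_n^{(i)}|<\infty,\qquad\lim_n\delta_n^{(i)}>0\qquad(i\in I).$$
Call $\{\lambda_n\}\subset[0,1]$ *$(p,\theta)$-admissible* if (1.1) converges strongly to $R_Fx$ for all $x$, $x_1$ and all data satisfying (H) in which the $T_i$ are $\theta$-Hölder on bounded sets. For $\theta=0$, no continuity is required.

**Theorem 5.1.** *Let $1<p<\infty$ and $0\le\theta\le1$, and let $\nu=\nu(p,\theta)$ be given by* (1.2).

(i) *If $\sum\lambda_n^\nu=\infty$, then $\{\lambda_n\}$ is $(p,\theta)$-admissible.*

(ii) *If $p\le2$ and $\theta>2/p-1$, the converse of* (i) *holds.*

(iii) *For all $p$ and $\theta$, and every $\nu'\in(0,\nu)$, some sequence with $\sum\lambda_n^{\nu'}=\infty$ is not $(p,\theta)$-admissible.*

The counterexamples come from a lemma that realizes a prescribed sequence as an orbit. In the rest of the paper, $0=s_1<s_2<\cdots$ and $s_n\to1$. We write $I_n=[s_n,s_{n+1})$, $\omega_n=|I_n|$ and $q=\max\{2,p\}$.

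**Lemma 5.2.** *Let $E=L^p(\Omega)$, let $\Omega_0\subset\Omega$ have measure one, and let $A>0$ and $\theta,\lambda_n\in(0,1]$. Let $x_n,b_n\in E$ and $\xi_n=Jx_n$ satisfy the following conditions.*

(a) *On $\Omega_0$, $b_n=1$ and $x_n=\sigma$ for a constant $\sigma\ge0$. Either $\sigma=0$, or $p\le2$ and $\|x_n\|=N\le\|x_n+Ab_n\|$ for a constant $N$.*

(b) *With $h=|s_n-s_k|$, we have $\|x_n-x_k\|\asymp h^{1/q}$, $\|b_n-b_k\|\lesssim h^{\theta/q}$ and $|\langle x_n,\xi_k-\xi_n\rangle|\le Kh$. Some $e\in E$ satisfies $\langle e,\xi_k-\xi_n\rangle=s_k-s_n$ for all $k,n$.*

(c) *$V(x_n+A\lambda_nb_n,x_n)=2A\lambda_n\langle b_n,\xi_{n+1}-\xi_n\rangle$, and $\langle b_n,\xi_{k+1}-\xi_k\rangle\ge0$ for all $k,n$.*

(d) *For each $m$ there are $\mu_1,\dots,\mu_m\ge0$, with sum bounded independently of $m$, such that $\mu_n\langle b_n,\xi_{m+1}-\xi_{n+1}\rangle=0$ and $f_m=\sum\mu_nb_n$ satisfies*
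$$\langle f_m,\xi_{k+1}-\xi_k\rangle\ge2\omega_k\quad(k\le m),\qquad\langle f_m,\xi_{k+1}-\xi_k\rangle\le\omega_k\quad(k>m).$$

*Then there are $C$, $x$ and a $\theta$-Hölder mapping $T$ satisfying* (H) *such that* (1.1), *with all $T_i=T$, generates $\{x_n\}$, and $\inf_n\operatorname{dist}(x_n,F(T))>0$.*

*Proof.* Let $u=1_{\Omega_0}$ and $H(\xi)=\langle u,\xi-\xi_1\rangle$. If $y$ equals a constant $t>0$ on $\Omega_0$, then
$$\langle u,Jy\rangle=\|y\|^{2-p}t^{p-1}.\tag{5.1}$$
In both cases of (a), therefore, $H(\xi_n)=0$ for all $n$.

We first construct $T$. By (b), the set $X=\{x_n\}$ is bounded and is doubling for the metric $\|y-z\|^\theta$. By Theorem 2.3, $x_n\mapsto x_n+Ab_n$ extends to a $\theta$-Hölder mapping $S:E\to E$ with $Sz=\sigma+A$ on $\Omega_0$. For $0<\rho<A/2$ and large $M$, put
$$\chi(z)=\big(1-\operatorname{dist}(z,X)/\rho\big)^+,\qquad Tz=\chi(z)Sz+(1-\chi(z))Mu .$$
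Then $T$ is bounded and $\theta$-Hölder, and on $\Omega_0$ each $Tz$ is a constant not less than $\sigma+A$.

If $\chi(z)>0$, then $\int_{\Omega_0}z\le\sigma+A/2$. Hence $Tz\ne z$ and, for large $M$,
$$V(Sz,Mu)-V(z,Mu)\le\|Sz\|^2-MA\le0 .$$
Thus $F(T)=\{Mu\}$, this point has positive distance from $X$, and $T$ is generalized nonexpansive by convexity of $V(\cdot,Mu)$.

We can also arrange that $\inf_zH(JTz)>0$. For $\sigma=0$ this follows from (5.1). For $\sigma>0$, choose $\eta\in(0,1)$ with $\eta^{2(2-p)}(\sigma+A)^{p-1}>\sigma^{p-1}$. Take $\rho$ so small that $\|Sz\|\ge\eta N$ whenever $\chi(z)>0$, and take $M\ge(N+1)/(1-\eta)$. If $\chi(z)\ge\eta$, then $\|Tz\|\ge\eta^2N$, and (5.1) gives a positive lower bound for $H(JTz)$. If $\chi(z)<\eta$, then (5.1) gives $\langle u,JTz\rangle\ge N+1$, so $H(JTz)\ge1$.

Let $Q$ be the convex hull of $\{\xi_n\}$, and define $C$ by
$$JC=\{\xi:\operatorname{dist}(\xi,Q)\le LH(\xi)\}.$$
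The set $JC$ is closed and convex, $C$ is closed, and $X\subset C$. For large $L$ we have $T(E)\subset C$.

We next choose $x$. Put $f_0=0$ and $w_m=x_{m+1}+3Ke-2Kf_m$ for $m\ge0$. By (b) and (d), $\langle w_m,\xi_k-\xi_{m+1}\rangle\ge0$ for all $k$, and $K'=\sup_m\|w_m\|<\infty$. Hence
$$\langle w_m+K'Lu,\ \xi-\xi_{m+1}\rangle\ge0\qquad(\xi\in JC).\tag{5.2}$$
Let $x=-3Ke-K'Lu$, so that $x_{m+1}-x=w_m+K'Lu+2Kf_m$.

By (c) and (2.1), the cut made at $x_n$ is $\langle b_n,\xi-\xi_{n+1}\rangle\ge0$, and $\xi_{m+1}$ satisfies it for $n\le m$. If $\xi\in JC$ satisfies the first $m$ cuts, then $\langle f_m,\xi-\xi_{m+1}\rangle\ge0$ by (d). Together with (5.2), this gives $\langle x_{m+1}-x,\xi-\xi_{m+1}\rangle\ge0$. By Lemma 2.1 and induction, $x_{m+1}=R_{C_{m+1}}x$ for all $m\ge0$. □

*Proof of Theorem 5.1.* Part (i) is Theorem 4.1 with $q_*=\max\{2,p'\}$: use (A) if $\nu=q$ and (B) otherwise. For the other parts we may work on any separable nonatomic finite measure space, because its $L^p$ space is isometric to $L^p(0,1)$.

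**Proof of (ii).** Let $\sum\lambda_n^\nu<\infty$. Suppose first that $p=2$ and $\theta=1$, so that $\nu=1$. On a line in $E$, take $C=[0,M]$, $Tz=\min\{z+1,M\}$ and $x=x_1=0$, where $M>1+\sum\lambda_n$. Then $x_{n+1}=x_n+\lambda_n/2$, and $x_n$ does not tend to the fixed point $M$.

In the remaining cases, put $\kappa=1/\nu$ and $a=1-\kappa=1/p-\theta/2\in(0,1/2)$. Since $x_1=R_Cx$ in Lemma 5.2, vanishing $\lambda_n$ only repeat an iterate. Deleting them, and appending positive terms if only finitely many remain, we may assume that all $\lambda_n>0$. Define $\omega_n$ by $\lambda_n=Z\omega_n^\kappa$, where $Z$ is chosen so that $\sum\omega_n=1$.

*The points.* Let $\Omega$ consist of four copies of $(0,1)$, the first being $\Omega_0$. The Weierstrass function $w(\tau)=\sum_{k\ge1}2^{-k/2}\cos(2^k\pi\tau)$ is $1$-periodic and $\frac12$-Hölder, and $|w|<3$. Put
$$\xi_n=\big(1,\ 1+1_{(0,s_n)},\ 2-1_{(0,s_n)},\ 4+w(\cdot-s_n/2)\big).$$
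These functions take values in $[1,7]$ and have the same norm $N$ in $L^{p'}$. Hence $x_n=J^{-1}\xi_n=N^{2-p'}\xi_n^{p'-1}$, and $|x_n-x_k|\asymp|\xi_n-\xi_k|$ pointwise.

Let $h=|s_n-s_k|>0$, and choose $j$ with $1<2^jh\le2$. The last component of $\xi_n-\xi_k$ has a Fourier coefficient of modulus $2^{-j/2}\sin(2^j\pi h/4)\ge\sqrt h/2$. It follows that $\|x_n-x_k\|\asymp h^{1/2}$. Since the norms are equal,
$$0\le\langle x_n,\xi_n-\xi_k\rangle\le\langle x_n-x_k,\xi_n-\xi_k\rangle\lesssim\|\xi_n-\xi_k\|_2^2\lesssim h .$$
We take $e=(0,1,0,0)$.

*The normals.* We use a variant of Abel's kernel. Let $\varepsilon\in(0,1/2]$, to be fixed later. Let $\psi$ be the continuous function that vanishes on $(-\infty,-\varepsilon]$, is affine on $[-\varepsilon,0]$, and equals $\min\{1,v^{-a}\}$ for $v>0$. For $\{c_k\}\subset[0,1]$, put
$$g_s(\tau)=c_k\,\omega_k^{-a}\,\psi\big((s-s_k)/\omega_k\big)\quad(\tau\in I_k),\qquad b_n=(1,g_{s_n},0,0).$$
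Then $\langle b_n,\xi_{k+1}-\xi_k\rangle=\int_{I_k}g_{s_n}\ge0$, and for $k=n$ this equals $c_n\omega_n^\kappa$. Since $|s-\tau|\le\omega_k+|s-s_k|$ for $\tau\in I_k$, we have
$$0\le g_s(\tau)\le2|s-\tau|^{-a},\qquad|\partial_sg_s(\tau)|\le K_\varepsilon|s-\tau|^{-a-1}\quad\text{a.e.}$$
Use the first bound where $|\tau-s_n|\le2h$ and the second elsewhere. This gives $\|b_n-b_k\|\lesssim h^{1/p-a}=h^{\theta/2}$, which completes (b). Condition (a) holds because $x_n,b_n\ge0$.

*Condition* (c). Since $a<1/2$, the norms $\|b_n\|_2$ are bounded independently of $\varepsilon$ and $\{c_k\}$. As $p\le2$, $b_n\ge0$ and $x_n$ is bounded away from zero, Taylor's formula gives
$$(x_n+tb_n)^p\le x_n^p+ptx_n^{p-1}b_n+O(t^2b_n^2)\qquad(0<t\le1).$$
Integrate and raise to the power $2/p$. Using Lemma 2.2 for the lower bound, we obtain
$$t^2/K_1\le V(x_n+tb_n,x_n)\le K_1t^2\qquad(0<t\le1),$$
with $K_1\ge1$ independent of $n$, $\varepsilon$ and $\{c_k\}$. Fix $A\in(0,1]$ with $AZK_1\le2$, and put $c_0=AZ/(2K_1)$. Then fix $\varepsilon$ so that $4\varepsilon^a\le ac_0$. The mapping
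$$\{c_k\}\longmapsto\Big\{\frac{V(x_n+A\lambda_nb_n,x_n)}{2A\lambda_n\omega_n^\kappa}\Big\}_n$$
sends $[c_0,1]^{\mathbb N}$ into itself. By dominated convergence, it is continuous in the product topology. The Schauder–Tychonoff theorem provides a fixed point, and for this choice (c) holds.

*Condition* (d). Fix $m$ and let $W_n=s_{m+1}-s_n$. Call $n\le m$ *active* if $s_k-s_n\ge\varepsilon\omega_k$ for all $k\in(n,m]$. For such $n$ we have $\langle b_n,\xi_{m+1}-\xi_{n+1}\rangle=0$. Put $\mu_n=4c_0^{-1}\omega_nW_n^{a-1}$ for active $n$, and $\mu_n=0$ otherwise. Comparison with an integral gives
$$\sum_{W_n\le t}\mu_n\le\frac{4t^a}{ac_0}.\tag{5.3}$$
In particular, $\sum\mu_n$ is bounded. Let $G=\sum\mu_ng_{s_n}$. On $I_k$ with $k>m$, only indices with $W_n<\varepsilon\omega_k$ contribute, so (5.3) gives $G\le4\varepsilon^a/(ac_0)\le1$.

Now let $k\le m$. If $n\in[k,m]$ is inactive, then $I_n\subset(s_j-\varepsilon\omega_j,s_j)$ for some $j\in(k,m]$. These $I_n$ have total length at most $\varepsilon W_k\le W_k/2$. For active $n\in[k,m]$ we have $\mu_n\ge4c_0^{-1}\omega_nW_k^{a-1}$, and $g_{s_n}\ge c_0W_k^{-a}$ on $I_k$. Hence $G\ge2$ on $I_k$. This proves (d), and Lemma 5.2 gives (ii).

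**Proof of (iii) for $p\le2$.** Choose $\theta'\in[\theta,1]$ with $\theta'>2/p-1$ and $\nu(p,\theta')>\nu'$. By (ii), $\lambda_n=n^{-1/\nu'}$ is not $(p,\theta')$-admissible. Hence it is not $(p,\theta)$-admissible.

**Proof of (iii) for $p>2$.** Since $\nu(p,\theta)=p$ for small $\theta$, we may assume $\theta>0$. Put
$$\beta=\max\{\theta/p,\ 1/2-1/p\}\in(0,1/2),\qquad\kappa=1/2+\beta,\qquad a=1/2-\beta .$$
Then $\nu=(p-1)/\kappa$ and $a\le1/\nu$. For $j\ge1$, divide the block $[1-2^{1-j},1-2^{-j})$ into intervals of length $2^{-j^2}$. These dyadic intervals, in order, are the $I_n$. Note that $\{\omega_n\}$ is nonincreasing.

*The points.* Let $\Omega$ consist of two copies of $(0,1)$, the first being $\Omega_0$, and Wiener space with its Brownian motion $B$. With $Z_s=\exp(B_s-s/2)$, put
$$\xi(s)=(0,\ 1_{(0,s)},\ Z_s),\qquad\xi_n=\xi(s_n),\qquad x_n=\|\xi_n\|^{2-p'}\xi_n^{p'-1}.$$
The ratio $Z_{s+h}/Z_s$ is independent of $Z_s$ and distributed as $Z_h$. For fixed $\gamma>0$ we have $\mathbb EZ_h^\gamma=\exp(\gamma(\gamma-1)h/2)$ and $\|Z_h^\gamma-1\|_p\lesssim h^{1/2}$. In particular, $\|\xi(s)\|$ is smooth and positive on $[0,1]$. For $h=|s_n-s_k|$, these facts give
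$$|\langle x_n,\xi_k-\xi_n\rangle|\lesssim h,\qquad\|x_n-x_k\|\asymp h^{1/p},$$
the lower bound coming from the second component. We take $e=(0,1,0)$.

*The normals.* Let $r_l=2^{-l}/(20l^2)$ for $l\ge1$. For each dyadic interval $U=[z-2^{-l},z)\subset[0,1)$, define a tent function supported on $[z,z+2r_l]$ by
$$\phi_U(s)=r_l^\beta\big(1-|s-z-r_l|/r_l\big)^+ .$$
Put
$$G(s)=\sum_U\phi_U(s)|U|^{-1/2}1_U,\qquad g_n=\omega_n^{-a}1_{I_n}+G(s_n),\qquad b_n=\Big(1,\ 0,\ \int_0^1g_n\,dB\Big).$$
The function $G(s)$ is nonnegative and vanishes outside $[0,s)$. The tents of level $l$ have disjoint supports. Their contribution to $G:[0,1]\to L^2(0,1)$ is therefore bounded by $r_l^\beta$ and has Lipschitz constant at most $r_l^{\beta-1}$. Since $r_{l+1}\le r_l/2$, summation shows that $G$ is $\beta$-Hölder.

Also $\|\omega_n^{-a}1_{I_n}\|_2=\omega_n^\beta$, and $\omega_k\le\omega_n\le s_k-s_n$ for $n<k$. The $L^p$ norm of a Wiener integral is proportional to the $L^2$ norm of its integrand. Hence $\|b_n-b_k\|\lesssim h^\beta\le h^{\theta/p}$, and (a) and (b) hold.

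*Condition* (c). The Cameron–Martin formula gives $\langle b_n,\xi_{k+1}-\xi_k\rangle=\int_{I_k}g_n\ge0$. This equals $\omega_n^\kappa$ for $k=n$ and vanishes for $k>n$. The function $t\mapsto V(x_n+tb_n,x_n)/(2t)$ is continuous and tends to $0$ as $t\downarrow0$. It tends to $\infty$ as $t\to\infty$, uniformly in $n$. So it takes the value $\omega_n^\kappa$ at some $t_n>0$, and $A=\sup_nt_n<\infty$. With $\lambda_n=t_n/A$, condition (c) holds.

*Condition* (d). Fix $m$. Since $g_n$ vanishes beyond $s_{n+1}$, it suffices to find $\mu_1,\dots,\mu_m\ge0$ with bounded sum and $\sum\mu_ng_n\ge2$ on $[0,s_{m+1})$. Assign to each $k\le m$ the level $l\ge2$ for which $2^{1-l}\le s_{m+1}-s_k<2^{2-l}$.

If $\omega_k>r_l/2$, give the index $k$ the mass $2\omega_k^a$. This yields the required bound on $I_k$. The total of these masses at level $l$ is at most $2^{3-l}(r_l/2)^{a-1}\lesssim l^22^{-al}$.

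If $\omega_k\le r_l/2$, then $I_k$ lies in a dyadic interval $U=[z-2^{-l},z)$ with $z\le s_{m+1}-2^{-l}$. At most three such $U$ occur at level $l$. As $\{\omega_n\}$ is nonincreasing, some $n\le m$ has $s_n\in[z+r_l/2,z+r_l]$, and then $g_n\ge2^{l/2-1}r_l^\beta$ on $U$. For each such $U$, add the mass $2^{2-l/2}r_l^{-\beta}\lesssim l^22^{-al}$ to this index $n$. Since $\sum_l l^22^{-al}<\infty$, (d) holds.

By Lemma 5.2, $\{\lambda_n\}$ is not $(p,\theta)$-admissible.

*The size of $\lambda_n$.* Call $n$ *good* if $G(s_n)=0$. The $j$-th block contains $2^{j^2-j}$ of the points $s_n$. Tents of level $l>j^2$ vanish at all of them, and tents of level $l<j-1$ vanish on the whole block. For each remaining level, at most $2^{l-j+1}$ tents are nonzero somewhere on the block, and each is nonzero at no more than $2r_l2^{j^2}$ of these points. The proportion of indices in the block that are not good is thus at most $\sum_l1/(5l^2)<1/2$.

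Let $n\ge2$ be good, and put $b_n'=b_n-(1,0,0)$. Then $\|b_n'\|\lesssim\omega_n^\beta$ and
$$\|x_n+tb_n\|^p=\|x_n+tb_n'\|^p+t^p.$$
The norm $\|x_n+tb_n'\|$ is bounded away from zero because of the second component. Since $\xi_n=0$ on $\Omega_0$, it follows that
$$V(x_n+tb_n,x_n)\lesssim t^p+V(x_n+tb_n',x_n)\lesssim t^p+t^2\omega_n^{2\beta}.$$
Thus $\omega_n^\kappa\lesssim t_n^{p-1}+t_n\omega_n^{2\beta}$, and so $\lambda_n\gtrsim\min\{\omega_n^{1/\nu},\omega_n^a\}=\omega_n^{1/\nu}$. For $\nu'<\nu$ we conclude that
$$\sum_n\lambda_n^{\nu'}\gtrsim\sum_{j\ge2}2^{j^2-j}\,2^{-j^2\nu'/\nu}=\infty .\qquad\square$$

For Lipschitz mappings, for example, the critical exponent is $6/5$ in $L^{3/2}$, $1$ in $L^2$, $12/5$ in $L^3$, and $p$ in $L^p$ for $p\ge4$. Outside the range of Theorem 5.1(ii), we have determined the exponent but have not characterized the individual admissible sequences. We also leave open how far the bounded variation of the weights in (B) can be relaxed.

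## References

[1] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[2] J.-P. Chancelier, *A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces*, arXiv:0909.3393.

[3] C. E. Chidume and M. O. Nnakwe, *A strong convergence theorem for an inertial algorithm for a countable family of generalized nonexpansive maps*, Fixed Point Theory **21** (2020), 441–452.

[4] T. Figiel, *On the moduli of convexity and smoothness*, Studia Math. **56** (1976), 121–155.

[5] T. Ibaraki and Y. Kimura, *Convergence of nonlinear projections and shrinking projection methods for common fixed point problems*, J. Nonlinear Anal. Optim. **2** (2011), 225–238.

[6] T. Ibaraki and S. Saejung, *On shrinking projection method for cutter type mappings with nonsummable errors*, J. Inequal. Appl. **2023**, Article 92.

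[7] T. Ibaraki and W. Takahashi, *A new projection and convergence theorems for the projections in Banach spaces*, J. Approx. Theory **149** (2007), 1–14.

[8] Y. Kimura and W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl. **357** (2009), 356–363.

[9] C. Klin-eam, S. Suantai and W. Takahashi, *Strong convergence theorems by monotone hybrid method for a family of generalized nonexpansive mappings in Banach spaces*, Taiwanese J. Math. **16** (2012), 1971–1989.

[10] F. Kohsaka and W. Takahashi, *Generalized nonexpansive retractions and a proximal-type algorithm in Banach spaces*, J. Nonlinear Convex Anal. **8** (2007), 197–209.

[11] J. R. Lee and A. Naor, *Extending Lipschitz functions via random metric partitions*, Invent. Math. **160** (2005), 59–95.

[12] Yu. Nesterov, *Universal gradient methods for convex optimization problems*, Math. Program. **152** (2015), 381–404.

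[13] W. Nilsrakoo and S. Saejung, *On the fixed-point set of a family of relatively nonexpansive and generalized nonexpansive mappings*, Fixed Point Theory Appl. **2010**, Art. ID 414232.

[14] S. Plubtieng and K. Ungchittrakool, *Hybrid iterative methods for convex feasibility problems and fixed point problems of relatively nonexpansive mappings in Banach spaces*, Fixed Point Theory Appl. **2008**, Art. ID 583082.

[15] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

[16] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[17] M. O. Uba, *Perturbation-resilient inertial Krasnosel'skiĭ-type hybrid retractions for generalized nonexpansive mappings*, arXiv:2606.00528.

[18] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.

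[19] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. **67** (1936), 251–282.
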